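\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\logic}[1]{\ensuremath{\mathcal{#1}}\xspace}
\newcommand{\ML}{\logic{ML}}
\newcommand{\MDL}{\logic{MDL}}
\newcommand{\EMDL}{\logic{EMDL}}
\newcommand{\MINC}{\logic{MINC}}
\newcommand{\EMINC}{\logic{EMINC}}
\newcommand{\MIL}{\logic{MIL}}
\newcommand{\EMIL}{\logic{EMIL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KT}{\mathcal{KT}}
\newcommand{\dep}{\mathord{=}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\md}{md}
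\DeclareMathOperator{\tp}{tp}

\title{The expressive power of three modal team logics:\\
propositional dependence atoms, propositional inclusion atoms and extended independence atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard modal logics with team semantics add dependence, inclusion or independence atoms to basic modal logic. The arguments of the atoms are either proposition symbols or, in the extended versions, modal formulas. Of these six logics, extended dependence logic and extended inclusion logic have been characterised by closure properties. We characterise three of the other four, over any finite set of proposition symbols. A class of Kripke models with teams is definable in Väänänen's original modal dependence logic if and only if it has the empty team property and is closed under subteams, under $k$-bisimulation for some $k$, and under unions of compatible teams. Compatibility is a new relation between states, defined coinductively. We prove a corresponding theorem for propositional inclusion atoms, and we characterise extended modal independence logic, both with and without intuitionistic disjunction. As applications, we show that modal dependence logic is not the downwards closed fragment of modal independence logic, and that one can decide in co-2NEXPTIME whether a formula with extended atoms is equivalent to one with propositional dependence atoms, or to one with propositional inclusion atoms.
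\end{abstract}

\section{Introduction}

Väänänen's modal dependence logic \MDL \cite{vaananen} adds to basic modal logic \ML the \emph{dependence atoms}
\[ \dep(p_1,\ldots,p_n,q), \]
where $p_1,\ldots,p_n,q$ are proposition symbols. Following Hodges \cite{hodges}, formulas are evaluated in \emph{teams}, which here are sets of states of a Kripke model. The atom says that within the team the truth value of $q$ is a function of the truth values of $p_1,\ldots,p_n$.

If we use the inclusion atoms of Galliani \cite{galliani} or the independence atoms of Grädel and Väänänen \cite{gv} instead, we get modal inclusion logic \MINC and modal independence logic \MIL. The satisfiability problems of the three logics were classified in \cite{sevenster,hkmv,mil}. Each logic also has an \emph{extended} version, \EMDL, \EMINC and \EMIL, in which the arguments of atoms are arbitrary \ML-formulas. (The logic called \MINC in \cite{hs} is our \EMINC.)

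For two of the six logics it is known exactly which classes of models with teams are definable. Consider the classes that contain the empty team and are closed under team $k$-bisimulation for some $k$. Hella, Luosto, Sano and Virtema \cite{hlsv} proved that \EMDL defines precisely those that are downwards closed. Hella and Stumpf \cite{hs} proved that \EMINC defines precisely those that are closed under unions; see also \cite{ahy}.

For the other four logics, the results known to us are separations. Ebbing et al.\ \cite{emdl} showed that $\dep(\Diamond p)$ is not definable in \MDL. Likewise \MINC is weaker than \EMINC, see \cite[Example~3.3]{hs} and \cite{sv}. Kontinen, Müller, Schnoor and Vollmer \cite{kmsv} showed that \EMIL misses some bisimulation invariant classes, even if the intuitionistic disjunction $\varovee$ is added. In their study of propositional team logics, Yang and Väänänen \cite{yv} note that their methods only bound independence logic from above and below.

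The proofs in \cite{hlsv,hs} place Hintikka-formulas inside atoms. In \MDL and \MINC this is impossible. Two states can interact only through the valuations found at them and below them, and after a modal step the team no longer records where a successor came from. We determine exactly how much interaction is left.

Our first main result concerns \MDL. Let \emph{compatibility} be the largest relation between the states of a model with the following property:
\begin{itemize}
\item if $w$ and $v$ are compatible, then they satisfy the same proposition symbols, and their successors can be covered by a set $A$ of successors of $w$ and a set $B$ of successors of $v$ such that every element of $A$ is compatible with every element of $B$.
\end{itemize}
Two teams are compatible if each state of one is compatible with each state of the other. We show that every \MDL-formula is preserved under unions of compatible teams. Conversely, this is all that separates \MDL from \EMDL: an \EMDL-definable class is definable in \MDL if and only if it is closed under such unions (Theorem~\ref{thm:mdl}).

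Our second main result is the counterpart for inclusion atoms. An \EMINC-definable class is definable in \MINC if and only if it is closed under \emph{self-contained subteams}, which are defined by a second relation between states (Theorem~\ref{thm:minc}).

Our third main result concerns independence atoms, for which both downwards closure and closure under unions fail. We find two properties that take their place. Together with the empty team property and closure under $k$-bisimulation for some $k$, closure under \emph{detachable subteams} characterises $\EMIL(\varovee)$. Adding closure under \emph{locked pairs} characterises \EMIL (Theorem~\ref{thm:emil}). Unlike \EMDL, the logic \EMIL becomes stronger when $\varovee$ is added.

Finally we give two applications. There is a downwards closed formula of \MIL that is not equivalent to any formula of \MDL. By \cite{hlsv}, this cannot happen for the extended logics. Furthermore, whether a formula with extended atoms is definable in \MDL, or in \MINC, can be decided in co-2NEXPTIME, although the number of $k$-bisimulation types is not elementary in $k$.

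As in \cite{hlsv,hs}, the set of proposition symbols is finite throughout. We do not obtain a characterisation of the sixth logic, \MIL.

\section{Basic definitions and preliminaries}

We first fix the logics. Then we describe a single model in which all questions of definability can be settled, and recall the known closure properties.

\subsection{Syntax and team semantics}

Let $\Phi$ be a finite nonempty set of proposition symbols. The formulas of \ML are given by
\[ \varphi ::= p \mid \neg p \mid (\varphi\land\varphi) \mid (\varphi\lor\varphi) \mid \Diamond\varphi \mid \Box\varphi, \qquad p\in\Phi. \]
We use $\alpha,\beta,\gamma$ for \ML-formulas, and $\neg\alpha$ stands for the negation normal form of the negation of $\alpha$. The empty disjunction is $\bot:=p\land\neg p$ and the empty conjunction is $\top:=p\lor\neg p$.

\begin{definition}
The logics \EMDL, \EMINC and \EMIL extend this grammar by the atoms $\dep(\bar\alpha,\beta)$, $\bar\alpha\subseteq\bar\beta$ and $\bar\alpha\perp_{\bar\gamma}\bar\beta$, respectively. Here $\bar\alpha,\bar\beta,\bar\gamma$ are tuples of \ML-formulas, and the two tuples in an inclusion atom have the same length. The logics \MDL, \MINC and \MIL are the fragments in which all arguments of atoms are proposition symbols. The logic $\EMIL(\varovee)$ adds a binary connective $\varovee$ to \EMIL.
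\end{definition}

Let $K=(W,R,V)$ be a Kripke model. For $w\in W$ we put $\val(w)=\{p\in\Phi\mid w\in V(p)\}$, and $\bar\alpha(w)$ is the tuple of truth values of $\bar\alpha$ at $w$ in ordinary Kripke semantics. A \emph{team} is a set $T\subseteq W$. Its image and preimage under $R$ are $R[T]$ and $R^{-1}[T]$, and $R[w]=R[\{w\}]$. We write $T[R]S$ if $S\subseteq R[T]$ and $T\subseteq R^{-1}[S]$.

\begin{definition}
We use the lax team semantics:
\begin{align*}
K,T&\models p &&\iff T\subseteq V(p),\\
K,T&\models\neg p &&\iff T\cap V(p)=\emptyset,\\
K,T&\models\varphi\land\psi &&\iff K,T\models\varphi\text{ and }K,T\models\psi,\\
K,T&\models\varphi\lor\psi &&\iff T=T_1\cup T_2\text{ with }K,T_1\models\varphi\text{ and }K,T_2\models\psi,\\
K,T&\models\varphi\varovee\psi &&\iff K,T\models\varphi\text{ or }K,T\models\psi,\\
K,T&\models\Diamond\varphi &&\iff K,S\models\varphi\text{ for some $S$ with }T[R]S,\\
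K,T&\models\Box\varphi &&\iff K,R[T]\models\varphi,\\
K,T&\models\dep(\bar\alpha,\beta) &&\iff \text{for all }w,v\in T,\ \bar\alpha(w)=\bar\alpha(v)\text{ implies }\beta(w)=\beta(v),\\
K,T&\models\bar\alpha\subseteq\bar\beta &&\iff \text{for all }w\in T\text{ there is }v\in T\text{ with }\bar\alpha(w)=\bar\beta(v),\\
K,T&\models\bar\alpha\perp_{\bar\gamma}\bar\beta &&\iff \text{for all }w,v\in T\text{ with }\bar\gamma(w)=\bar\gamma(v)\text{ there is }u\in T\\
&&&\qquad\ \text{ with }\bar\gamma(u)=\bar\gamma(w),\ \bar\alpha(u)=\bar\alpha(w)\text{ and }\bar\beta(u)=\bar\beta(v).
\end{align*}
\end{definition}

We omit $K$ when it is clear, and we omit $\bar\gamma$ when it is empty. Formulas of \ML are \emph{flat}: a team satisfies $\alpha$ if and only if all its states do \cite{sevenster}. Since $\dep(\bar p,q)$ is equivalent to $q\perp_{\bar p}q$, we may regard \MDL as a fragment of \MIL.

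The class of all pairs $(K,T)$ over $\Phi$ is $\KT(\Phi)$. A formula $\varphi$ \emph{defines} the class $\|\varphi\|=\{(K,T)\in\KT(\Phi)\mid K,T\models\varphi\}$.

\subsection{Bisimulation and Hintikka-formulas}

We assume the usual notion of $k$-bisimilarity of pointed models \cite{otto}. Two pairs $(K,T)$ and $(K',T')$ are \emph{team $k$-bisimilar} if each state of either team is $k$-bisimilar to some state of the other. A class is \emph{closed under $k$-bisimulation} if it is invariant under this relation. The modal depth $\md(\varphi)$ counts nested modal operators, including those inside atoms.

\begin{definition}
Let $C_0=\{(s,\emptyset)\mid s\subseteq\Phi\}$ and $C_{k+1}=\{(s,X)\mid s\subseteq\Phi,\ X\subseteq C_k\}$. The model $C$ has the domain $\bigcup_k C_k$, and for a state $a=(s,X)$ we put $\val(a)=s$ and $R[a]=X$.
\end{definition}

The sets $C_k$ are finite and increase with $k$. A state $w$ of any model is $k$-bisimilar to the state $\tp_k(w)\in C_k$ given by $\tp_0(w)=(\val(w),\emptyset)$ and $\tp_{k+1}(w)=(\val(w),\{\tp_k(v)\mid wRv\})$. Hence every team is team $k$-bisimilar to a subset of $C_k$.

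For states $a$ and finite teams $X$ of $C$ we define Hintikka-formulas by recursion:
\[ \delta_a:=\bigwedge_{p\in\val(a)}p\ \land\bigwedge_{p\notin\val(a)}\neg p\ \land\bigwedge_{b\in R[a]}\Diamond\delta_b\ \land\ \Box\delta_{R[a]},\qquad\quad \delta_X:=\bigvee_{a\in X}\delta_a. \]
By induction, $a$ is the only state of $C$ that satisfies $\delta_a$. So a team $T$ of $C$ satisfies $\delta_X$ if and only if $T\subseteq X$, and it satisfies $\neg\delta_X$ if and only if $T\cap X=\emptyset$. For the \emph{relativisation} $\varphi^X:=(\varphi\land\delta_X)\lor\neg\delta_X$ we get
\[ C,T\models\varphi^X\iff C,T\cap X\models\varphi. \]

\subsection{Closure properties of logics}

A class $\cK\subseteq\KT(\Phi)$ has the \emph{empty team property} if it contains every pair $(K,\emptyset)$. It is \emph{downwards closed} if $(K,T)\in\cK$ and $S\subseteq T$ imply $(K,S)\in\cK$. It is \emph{closed under unions} if $(K,S),(K,T)\in\cK$ implies $(K,S\cup T)\in\cK$. For classes closed under $k$-bisimulation the last property extends to infinite unions, since $C_k$ is finite.

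\begin{proposition}[see \cite{hlsv,hs,kmsv}]\label{prop:known}
For every formula $\varphi$ built from the atoms and connectives above, $\|\varphi\|$ has the empty team property and is closed under $k$-bisimulation for all $k\ge\md(\varphi)$. It is downwards closed if $\varphi\in\EMDL$, and closed under unions if $\varphi\in\EMINC$.
\end{proposition}

In particular, two formulas that agree on all finite teams of $C$ are equivalent. For a class $\cK$ we write $\cK_k=\{T\subseteq C_k\mid (C,T)\in\cK\}$.

\begin{lemma}\label{lem:reduce}
Let $\cL$ be one of the logics above, and let $\cK$ be closed under $k$-bisimulation. Assume that the subsets of $C_k$ satisfying $\varphi\in\cL$ are exactly the members of $\cK_k$. Then $\cK$ is definable in $\cL$.
\end{lemma}

\begin{proof}
Define a truncation $t_j$ by $t_0(\Diamond\psi)=\bot$, $t_0(\Box\psi)=\top$, $t_{j+1}(\Diamond\psi)=\Diamond t_j(\psi)$ and $t_{j+1}(\Box\psi)=\Box t_j(\psi)$. The map $t_j$ fixes literals, commutes with the binary connectives, and acts on atoms through their arguments. We have $R[C_0]=\emptyset$ and $R[C_{j+1}]\subseteq C_j$. So an induction on $\psi$, using the empty team property for $j=0$, shows that $\psi$ and $t_j(\psi)$ agree on all subsets of $C_j$. The formula $t_k(\varphi)$ belongs to $\cL$ and has modal depth at most $k$. Thus $\|t_k(\varphi)\|$ and $\cK$ are both closed under $k$-bisimulation and agree on the subsets of $C_k$, whence they are equal.
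\end{proof}

We will define several relations as the largest relation satisfying certain conditions. The relation will always occur positively in these conditions. By the Knaster--Tarski theorem \cite{tarski} it therefore exists, and a pair belongs to it \emph{if and only if} the pair satisfies the conditions.

\section{Modal logic with propositional dependence atoms}

In this section we introduce compatibility, prove that \MDL is closed under compatible unions, and show that this property determines its expressive power.

\begin{definition}\label{def:compat}
Let $K=(W,R,V)$ be a Kripke model. \emph{Compatibility} is the largest relation $\sim$ on $W$ such that $w\sim v$ implies:
\begin{enumerate}
\item[(C1)] $\val(w)=\val(v)$;
\item[(C2)] there are $A\subseteq R[w]$ and $B\subseteq R[v]$ such that $A\cup B=R[w]\cup R[v]$ and $A\sim B$.
\end{enumerate}
Here $A\sim B$ means that $x\sim y$ for all $x\in A$ and $y\in B$. A class $\cK$ is \emph{closed under compatible unions} if $(K,S),(K,T)\in\cK$ and $S\sim T$ imply $(K,S\cup T)\in\cK$.
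\end{definition}

Compatibility is reflexive and symmetric. The sets in (C2) necessarily satisfy
\begin{equation}\label{eq:diff}
R[w]\setminus R[v]\subseteq A\qquad\text{and}\qquad R[v]\setminus R[w]\subseteq B.
\end{equation}

\begin{example}\label{ex:nested}
If $\val(w)=\val(v)$ and $R[w]\subseteq R[v]$, then $w\sim v$, since we can take $A=\emptyset$. So a state without successors is compatible with every state that has the same valuation. It follows that $\|\dep(\alpha)\|$ is closed under compatible unions only if $\alpha$ is equivalent to a formula without modalities. Distinct states of $C_0$ are incompatible. By \eqref{eq:diff}, two states of $C_1$ with the same valuation are therefore compatible if and only if one of their successor sets contains the other. In particular, $\sim$ need not be transitive.
\end{example}

The next two lemmas lift (C2) from states to teams, first for the box and then for the diamond.

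\begin{lemma}\label{lem:box}
If $S\sim T$, then there are $A\subseteq R[S]$ and $B\subseteq R[T]$ such that $A\cup B=R[S\cup T]$ and $A\sim B$.
\end{lemma}

\begin{proof}
For $w\in S$ and $v\in T$ choose sets $A_{wv}$ and $B_{wv}$ as in (C2). Put
\[ A_w=\{x\in R[w]\mid x\in A_{wv}\text{ for all }v\in T\},\qquad A=\bigcup_{w\in S}A_w,\qquad B=R[S\cup T]\setminus A. \]
By \eqref{eq:diff} we have $R[w]\setminus R[T]\subseteq A_w$ for all $w\in S$, and so $B\subseteq R[T]$.

Let $x\in A_w$ and $y\in B$. Since $x\in A_{wv}$ for all $v\in T$, we get $x\sim y$ as soon as $y\in B_{wv}$ for some $v\in T$. If $y\notin R[w]$, then by \eqref{eq:diff} any $v\in T$ with $vRy$ will do. If $y\in R[w]$, then $y\notin A_w$ gives some $v\in T$ with $y\notin A_{wv}$, and hence $y\in B_{wv}$.
\end{proof}

For the diamond we are given successor teams of $S$ and of $T$, which need not be compatible. We let each of $S$ and $T$ use successors chosen by the other, and keep only those that are still needed. The fixed point argument that achieves this is the one commonly used to prove Banach's decomposition theorem \cite{banach}.

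\begin{lemma}\label{lem:diamond}
If $S\sim T$, $S[R]S'$ and $T[R]T'$, then there are $A\subseteq S'$ and $B\subseteq T'$ such that $(S\cup T)[R](A\cup B)$ and $A\sim B$.
\end{lemma}

\begin{proof}
For $X\subseteq S'$ and $Y\subseteq T'$ define
\[ f(Y)=S'\cap R\bigl[S\setminus R^{-1}[Y]\bigr],\qquad g(X)=T'\cap R\bigl[T\setminus R^{-1}[X]\bigr]. \]
Both maps reverse inclusions. Hence $f\circ g$ is monotone on the subsets of $S'$ and has a fixed point $A$. Let $B=g(A)$, so that $A=f(B)$.

Every $w\in S$ has a successor in $S'$. If $w$ has no successor in $B$, then this successor lies in $f(B)=A$. Symmetrically, every $v\in T$ has a successor in $A$ or in $B$. As $A\cup B\subseteq R[S\cup T]$, we get $(S\cup T)[R](A\cup B)$.

Let $x\in A$ and $y\in B$. Then $x$ is a successor of some $w\in S$ that has no successor in $B$, and $y$ is a successor of some $v\in T$ that has no successor in $A$. Thus $x\in R[w]\setminus R[v]$ and $y\in R[v]\setminus R[w]$. Since $w\sim v$, we obtain $x\sim y$ from \eqref{eq:diff}.
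\end{proof}

\begin{proposition}\label{prop:mdl}
For every $\varphi\in\MDL$ the class $\|\varphi\|$ is closed under compatible unions.
\end{proposition}

\begin{proof}
We use induction on $\varphi$. Assume that $S\sim T$ and that both teams satisfy $\varphi$. Literals and conjunctions are immediate.
\begin{enumerate}[-]
\item Let $\varphi$ be a dependence atom. If $S$ or $T$ is empty, there is nothing to prove. Otherwise all states of $S\cup T$ have the same valuation by (C1). Since the arguments of $\varphi$ are proposition symbols, $S\cup T\models\varphi$.
\item Let $\varphi=\psi_1\lor\psi_2$. Write $S=S_1\cup S_2$ and $T=T_1\cup T_2$, where $S_i$ and $T_i$ satisfy $\psi_i$. Then $S_i\sim T_i$, so $S_i\cup T_i\models\psi_i$ by the induction hypothesis. Hence $S\cup T\models\varphi$.
\item Let $\varphi=\Box\psi$, and take $A$ and $B$ from Lemma~\ref{lem:box}. Both satisfy $\psi$ by downwards closure. By the induction hypothesis, so does $A\cup B=R[S\cup T]$.
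\item Let $\varphi=\Diamond\psi$. Choose teams $S'$ and $T'$ that satisfy $\psi$, with $S[R]S'$ and $T[R]T'$, and take $A$ and $B$ from Lemma~\ref{lem:diamond}. As before $A\cup B\models\psi$, whence $S\cup T\models\varphi$.\qedhere
\end{enumerate}
\end{proof}

For the converse we work in $C$. A finite nonempty team is \emph{connected} if it is connected in the graph whose edges are the pairs of \emph{incompatible} states. We show that \MDL can forbid any connected team. The proof refines a counting argument of Huuskonen (see \cite[Lemma~4.3]{hlsv}) by distributing the disjuncts along a spanning tree.

\begin{lemma}\label{lem:xi}
For every connected team $S$ of $C$ there is a formula $\xi_S\in\MDL$ such that, for all teams $T$ of $C$, we have $T\models\xi_S$ if and only if $S\not\subseteq T$.
\end{lemma}

\begin{proof}
We prove the claim for all connected $S\subseteq C_k$ by induction on $k$.

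Let first $S=\{a,b\}$ with $a\not\sim b$. It suffices to find a formula $\theta$ that is true in $\{a\}$ and in $\{b\}$ but false in $S$, because then we can take $\xi_S:=\theta^S$. If (C1) fails, let $\theta:=\dep(p)$ for a symbol $p$ on which $a$ and $b$ differ. Otherwise (C2) fails, and so $k>0$. Some connected component $X$ of $R[a]\cup R[b]$ is contained in neither $R[a]$ nor $R[b]$. Indeed, if there were none, we could satisfy (C2) by taking for $A$ the union of the components contained in $R[a]$, and for $B$ the union of the others. As $X\subseteq C_{k-1}$, we can take $\theta:=\Box\xi_X$.

Now let $S\subseteq C_k$ be any connected team, and let $E$ be the set of edges of a spanning tree of $S$. Using the formulas just obtained for the edges, consider
\[ \neg\delta_S\lor\bigvee_{e\in E}(\delta_e\land\xi_e). \]
The disjunct $\delta_e\land\xi_e$ is true exactly in the subsets of $e$ with at most one element. Since $|E|=|S|-1$, no team containing $S$ satisfies the whole formula. Suppose on the other hand that $a\in S\setminus T$. Take $a$ as the root of the tree. Assign each state of $S\cap T$ to the edge leading to its parent, and assign $T\setminus S$ to $\neg\delta_S$. This shows that $T$ satisfies the formula, which can therefore serve as $\xi_S$.
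\end{proof}

\begin{theorem}\label{thm:mdl}
Let $\Phi$ be finite and let $\cK\subseteq\KT(\Phi)$. Then $\cK$ is definable in \MDL if and only if it has the empty team property, is downwards closed, is closed under $k$-bisimulation for some $k\in\mathbb N$, and is closed under compatible unions.
\end{theorem}

\begin{proof}
The conditions are necessary by Propositions~\ref{prop:known} and~\ref{prop:mdl}. Assume that they hold, and let $S$ be a minimal subset of $C_k$ that is not in $\cK_k$. Then $S\ne\emptyset$. If $S$ were not connected, it would be the union of two compatible proper subsets. Both would be in $\cK_k$, and hence so would $S$. Thus $S$ is connected.

Let $\varphi$ be the conjunction of the formulas $\xi_S$ over all these minimal sets $S$. By downwards closure, a team $T\subseteq C_k$ belongs to $\cK_k$ if and only if it contains none of them, that is, if and only if $T\models\varphi$. Lemma~\ref{lem:reduce} completes the proof.
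\end{proof}

The proof also gives a normal form. Every \MDL-formula is equivalent to one in which all dependence atoms have the form $\dep(p)$ and none of them is in the scope of a diamond.

\section{Modal logic with propositional inclusion atoms}

A dependence atom lets one state exclude another from a team, whereas an inclusion atom lets one state demand the presence of another. The relation needed for \MINC is accordingly not symmetric.

\begin{definition}
Let $K=(W,R,V)$ be a Kripke model, and let $\preceq$ be the largest relation on $W$ such that $w\preceq v$ implies:
\begin{enumerate}
\item[(I1)] $\val(w)=\val(v)$, or $\val(w)\in\{\emptyset,\Phi\}$;
\item[(I2)] $x\preceq y$ for all $x\in R[w]$ and $y\in R[v]\setminus R[w]$.
\end{enumerate}
A subteam $S\subseteq T$ is \emph{self-contained} in $T$ if $w\preceq v$ for all $w\in S$ and $v\in T\setminus S$. A class $\cK$ is \emph{closed under self-contained subteams} if $(K,S)\in\cK$ whenever $(K,T)\in\cK$ and $S$ is self-contained in $T$.
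\end{definition}

One may read $w\preceq v$ as saying that $w$ never needs $v$.

\begin{proposition}\label{prop:minc}
For every $\varphi\in\MINC$ the class $\|\varphi\|$ is closed under self-contained subteams.
\end{proposition}

\begin{proof}
Let $S$ be self-contained in $T$. We begin with two observations.
\begin{enumerate}[(a)]
\item $S\cap U$ is self-contained in $U$ for every $U\subseteq T$.
\item $R[S]$ is self-contained in $R[T]$.
\end{enumerate}
The first is clear. For the second, let $x\in R[w]$ with $w\in S$, and let $y\in R[T]\setminus R[S]$. Then $y\in R[v]\setminus R[w]$ for some $v\in T\setminus S$, and (I2) gives $x\preceq y$.

We show by induction on $\varphi$ that $T\models\varphi$ implies $S\models\varphi$. Literals and conjunctions are immediate.
\begin{enumerate}[-]
\item If $T=T_1\cup T_2$ with $T_i\models\psi_i$, then $S\cap T_i\models\psi_i$ by (a) and the induction hypothesis. Hence $S\models\psi_1\lor\psi_2$.
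\item The case $\Box\psi$ follows from (b) and the induction hypothesis.
\item If $T[R]T'$ and $T'\models\psi$, let $S'=R[S]\cap T'$. Then $S[R]S'$, and $S'$ is self-contained in $T'$ by (b) and (a). Hence $S'\models\psi$ and $S\models\Diamond\psi$.
\item Let $T\models\bar p\subseteq\bar q$ and $w\in S$. Choose $v\in T$ with $\bar p(w)=\bar q(v)$. If $v\notin S$, then $w\preceq v$, and both alternatives of (I1) give $\bar p(w)=\bar q(w)$. So $v$ or $w$ is a witness for $w$ in $S$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:iota}
Let $a$ and $b$ be states of $C$ with $a\not\preceq b$. There is a formula $\iota_{a,b}\in\MINC$ such that, for all teams $T$ of $C$, we have $T\models\iota_{a,b}$ if and only if $a\notin T$ or $b\in T$.
\end{lemma}

\begin{proof}
It suffices to find $\theta\in\MINC$ that is true in $\{a,b\}$ and false in $\{a\}$, because then we can take $\iota_{a,b}:=(\theta\land\delta_{\{a,b\}})\lor\neg\delta_a$. We use induction on the least $k$ with $a\in C_k$.

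Suppose that (I1) fails. Choose a symbol $q$ on which $a$ and $b$ differ. As $\val(a)\notin\{\emptyset,\Phi\}$, there is a symbol $p$ with $p(a)\ne q(a)$. The atom $p\subseteq q$ is false in $\{a\}$. It is true in $\{a,b\}$, since $q$ takes both truth values there.

Suppose that (I2) fails, say for $x\in R[a]$ and $y\in R[b]\setminus R[a]$. Then $k>0$ and $x\in C_{k-1}$, and we take $\theta:=\Box\iota_{x,y}$.
\end{proof}

\begin{theorem}\label{thm:minc}
Let $\Phi$ be finite and let $\cK\subseteq\KT(\Phi)$. Then $\cK$ is definable in \MINC if and only if it has the empty team property and is closed under unions, under $k$-bisimulation for some $k\in\mathbb N$, and under self-contained subteams.
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{prop:known} and~\ref{prop:minc}. For sufficiency we use one disjunct for each team in the class, as in \cite{hs}:
\[ \varphi:=\bigvee_{T\in\cK_k}\Bigl(\delta_T\land\bigwedge_{a,b\in T,\ a\not\preceq b}\iota_{a,b}\Bigr). \]
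By Lemma~\ref{lem:iota}, the disjunct for $T$ is true in exactly those teams of $C$ that are self-contained subteams of $T$. These include $T$, and all of them belong to $\cK_k$. Since $\cK_k$ is closed under unions, the teams of $C$ satisfying $\varphi$ are exactly the members of $\cK_k$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

Only unary atoms $p\subseteq q$ were used. Thus the collapse to unary inclusion atoms, observed for \EMINC in \cite{hs}, holds for \MINC as well.

\section{Modal logic with extended independence atoms}

The two closure properties of \EMIL both come from the behaviour of independence atoms on teams with two elements.

\begin{lemma}\label{lem:atom}
Let $\theta$ be an independence atom that is false in a team $P=\{a,b\}$ of $K=(W,R,V)$. There are disjoint sets $X,Y\subseteq W\setminus P$ such that every team $T\supseteq P$ that satisfies $\theta$ meets both $X$ and $Y$.
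\end{lemma}

\begin{proof}
Let $\theta=\bar\alpha\perp_{\bar\gamma}\bar\beta$. Since $\theta$ fails in $P$, we have $\bar\gamma(a)=\bar\gamma(b)$, $\bar\alpha(a)\ne\bar\alpha(b)$ and $\bar\beta(a)\ne\bar\beta(b)$. Let $X$ consist of the states that agree with $a$ on $\bar\alpha$ and with $b$ on $\bar\beta$. Let $Y$ consist of those that agree with $b$ on $\bar\alpha$ and with $a$ on $\bar\beta$.
\end{proof}

Teams with at most one element satisfy all independence atoms. By the lemma, an independence atom that is true in a team with at most three elements is true in all its subteams.

\subsection*{Detachable subteams and locked pairs}

\begin{definition}
Let $K$ be a Kripke model, and let $\sqsubseteq$ be the largest relation between teams of $K$ such that $S\sqsubseteq T$ implies $S\subseteq T$ and:
\begin{enumerate}
\item[(D1)] $S=T$, or $|S|\le1$, or $|T|\le3$;
\item[(D2)] $R[S\cap U]\sqsubseteq R[U]$ for all $U\subseteq T$.
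\end{enumerate}
If $S\sqsubseteq T$, then $S$ is a \emph{detachable} subteam of $T$. A class $\cK$ is \emph{closed under detachable subteams} if $(K,T)\in\cK$ and $S\sqsubseteq T$ imply $(K,S)\in\cK$.
\end{definition}

The relation $\sqsubseteq$ is reflexive. For $U\subseteq T$, conditions (D1) and (D2) pass from $(S,T)$ to $(S\cap U,U)$, so
\begin{equation}\label{eq:hered}
S\sqsubseteq T\text{ and }U\subseteq T\quad\Longrightarrow\quad S\cap U\sqsubseteq U.
\end{equation}
The next proposition extends \cite[Lemma~4.1]{kmsv}, which treats singleton subteams in models with an empty accessibility relation.

\begin{proposition}\label{prop:detach}
For every $\varphi\in\EMIL(\varovee)$ the class $\|\varphi\|$ is closed under detachable subteams.
\end{proposition}

\begin{proof}
By \eqref{eq:hered} and (D2), observations (a) and (b) in the proof of Proposition~\ref{prop:minc} hold for detachable subteams. So the induction steps given there for $\lor$, $\Box$ and $\Diamond$ apply unchanged. Literals, $\land$ and $\varovee$ are immediate. The case of atoms follows from (D1) and the remarks after Lemma~\ref{lem:atom}.
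\end{proof}

Without $\varovee$ there is a further restriction, which involves several teams at once. Let $P=\{a,b\}$ with $a\neq b$. A team $T$ is \emph{tight over $P$} if $P\subseteq T$ and, for every $U\subseteq T$ that meets $P$, there is $w\in P$ with $\{w\}\sqsubseteq U$. A family of sets is \emph{2-colourable} if there is a set $X$ such that each member of the family meets both $X$ and its complement.

\begin{definition}
Let $K$ be a Kripke model and $I$ a set. \emph{Locking} is the largest relation between families $(T_i)_{i\in I}$ of teams and two-element teams $P=\{a,b\}$ such that the following hold whenever $(T_i)_{i\in I}$ locks $P$:
\begin{enumerate}
\item[(L1)] every $T_i$ is tight over $P$;
\item[(L2)] the family $(T_i\setminus P)_{i\in I}$ is not 2-colourable;
\item[(L3)] at least one of the following holds:
\begin{enumerate}[(a)]
\item $R[a]\subseteq R[b]$ or $R[b]\subseteq R[a]$;
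\item $R[T_i]=R[P]$ for some $i\in I$;
\item $R[a]$ and $R[b]$ are distinct singletons, and $(R[T_i])_{i\in I}$ locks $R[P]$.
\end{enumerate}
\end{enumerate}
A class $\cK$ is \emph{closed under locked pairs} if it contains $(K,\{a,b\})$ whenever it contains $(K,\{a\})$, $(K,\{b\})$ and all $(K,T_i)$ for some family $(T_i)_{i\in I}$ that locks $\{a,b\}$.
\end{definition}

\begin{lemma}\label{lem:shrink}
If $(T_i)_{i\in I}$ locks $P$ and $P\subseteq T_i'\subseteq T_i$ for all $i\in I$, then $(T_i')_{i\in I}$ locks $P$.
\end{lemma}

\begin{proof}
It suffices to check (L1)--(L3) for the relation consisting of all pairs $((T'_i)_{i\in I},P)$ that arise in this way. Tightness passes from $T_i$ to $T_i'$. A 2-colouring of the sets $T_i'\setminus P$ would also be one of the sets $T_i\setminus P$. In (L3), case (a) does not mention the family. In case (b) we get $R[T_i']=R[P]$. In case (c) we have $R[P]\subseteq R[T_i']\subseteq R[T_i]$, so the pair $((R[T'_i])_{i\in I},R[P])$ is again in the relation.
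\end{proof}

\begin{proposition}\label{prop:lock}
For every $\varphi\in\EMIL$ the class $\|\varphi\|$ is closed under locked pairs.
\end{proposition}

\begin{proof}
We use induction on $\varphi$. Assume that $(T_i)_{i\in I}$ locks $P=\{a,b\}$, and that $\{a\}$, $\{b\}$ and all $T_i$ satisfy $\varphi$. Literals are flat, and conjunctions are immediate.
\begin{enumerate}[-]
\item Let $\varphi$ be an independence atom. If it were false in $P$, then Lemma~\ref{lem:atom} would give a 2-colouring, contrary to (L2).
\item Let $\varphi=\psi_1\lor\psi_2$. Each of $\{a\}$ and $\{b\}$ satisfies a disjunct. If one satisfies $\psi_1$ and the other $\psi_2$, we are done. Otherwise we may assume that both satisfy $\psi_1$ and neither satisfies $\psi_2$. Write $T_i=T_i'\cup U_i$ with $T_i'\models\psi_1$ and $U_i\models\psi_2$. If $U_i$ met $P$, then (L1) and Proposition~\ref{prop:detach} would give $\{w\}\models\psi_2$ for some $w\in P$. Hence $P\subseteq T_i'$ for all $i$. By Lemma~\ref{lem:shrink} and the induction hypothesis, $P\models\psi_1$, and so $P\models\varphi$.
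\item Let $\varphi=\Box\psi$. The teams $R[a]$, $R[b]$ and $R[T_i]$ satisfy $\psi$. In cases (a) and (b) of (L3), $R[P]$ is one of them. In case (c), the induction hypothesis gives $R[P]\models\psi$.
\item Let $\varphi=\Diamond\psi$. Choose teams $S_a$, $S_b$ and $S_i$ that satisfy $\psi$, with $\{a\}[R]S_a$, $\{b\}[R]S_b$ and $T_i[R]S_i$. In case (a), say with $R[a]\subseteq R[b]$, we have $P[R]S_a$. In case (b) we have $P[R]S_i$. In case (c), $S_a=R[a]$, $S_b=R[b]$ and $R[P]\subseteq S_i\subseteq R[T_i]$ for all $i$. Then $R[P]\models\psi$ by Lemma~\ref{lem:shrink} and the induction hypothesis, and $P[R]R[P]$. In each case $P\models\varphi$.\qedhere
\end{enumerate}
\end{proof}

\subsection*{The defining formulas}

We now work in $C$. Let $P=\{a,b\}$ with $a\ne b$, let $X$ be a finite team disjoint from $P$, and put
\[ \pi_{P,X}:=\bigl(\delta_{X\cup\{a\}}\perp\delta_{X\cup\{b\}}\bigr)\lor\neg\delta_P. \]
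A team $T$ satisfies this formula if and only if some $T'$ with $T\cap P\subseteq T'\subseteq T$ satisfies the atom. The two arguments take the values $(1,0)$ at $a$, $(0,1)$ at $b$, $(1,1)$ on $X$, and $(0,0)$ elsewhere. Consequently
\begin{equation}\label{eq:pi}
T\models\pi_{P,X}\iff P\not\subseteq T,\text{ or }T\setminus P\text{ meets both $X$ and its complement}.
\end{equation}

\begin{lemma}\label{lem:nu}
For every finite team $S$ of $C$ with $|S|\ge3$ there is a formula $\nu_S\in\EMIL$ that is false in $S$ and true in every other team of $C$.
\end{lemma}

\begin{proof}
Let $\theta$ be the conjunction of the formulas $\pi_{P,S\setminus P}$ over all two-element sets $P\subseteq S$. By \eqref{eq:pi}, $\theta$ is true in every team that has at most one element in $S$. As $|S|\ge3$, it is also true in every proper superset of $S$. It is false in every subset of $S$ with at least two elements.

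Let $\nu_S$ be the disjunction $\theta\lor\dots\lor\theta$ of $|S|-1$ copies of $\theta$. It is false in $S$ and true in the proper supersets of $S$. Any other team has at most $|S|-1$ elements in $S$, and these can be assigned to different copies of $\theta$.
\end{proof}

\begin{lemma}\label{lem:sigma}
For every finite team $T$ of $C$ there is a formula $\sigma_T\in\EMIL$ such that, for all teams $S$ of $C$, we have $S\models\sigma_T$ if and only if $S\sqsubseteq T$.
\end{lemma}

\begin{proof}
We prove the claim for $T\subseteq C_k$ by induction on $k$. For each $S\subseteq T$ with $S\not\sqsubseteq T$ we find a formula that is true in $T$ and false in $S$.

If (D1) fails, then $S\ne T$, $|S|\ge2$ and $|T|\ge4$. We take $\nu_S$ if $|S|\ge3$, and $\pi_{S,\{c\}}$ for some $c\in T\setminus S$ if $|S|=2$. If (D2) fails for $U\subseteq T$, then $R[U]\ne\emptyset$. So $k>0$ and $R[U]\subseteq C_{k-1}$, and we take $(\Box\sigma_{R[U]})^U$.

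Let $\sigma_T$ be the conjunction of $\delta_T$ and these finitely many formulas. It is false in every $S\not\sqsubseteq T$. It is true in $T$, and hence in every $S\sqsubseteq T$ by Proposition~\ref{prop:detach}.
\end{proof}

\begin{lemma}\label{lem:unlock}
Let $P=\{a,b\}\subseteq C_k$ with $a\ne b$, and let $(T_i)_{i\in I}$ be a family of subsets of $C_k$ that are tight over $P$. If this family does not lock $P$, then some formula of \EMIL is true in $\{a\}$, in $\{b\}$ and in every $T_i$, but false in $P$.
\end{lemma}

\begin{proof}
We use induction on $k$. Since (L1) holds, (L2) or (L3) fails. If (L2) fails, there is a 2-colouring given by a set $X\subseteq C_k\setminus P$, and we take $\pi_{P,X}$.

Suppose that (L3) fails. Then $k>0$, the sets $R[a]$ and $R[b]$ are incomparable, and $R[T_i]\ne R[P]$ for all $i$. If $|R[P]|\ge3$, we take $\Box\nu_{R[P]}$. Otherwise each $w\in P$ has a unique successor $w'$, we have $a'\ne b'$, and $(R[T_i])_{i\in I}$ does not lock $P'=\{a',b'\}$.

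We check that $R[T_i]$ is tight over $P'$. Let $U'\subseteq R[T_i]$ meet $P'$, and put
\[ U=T_i\setminus\{w\in P\mid w'\notin U'\}. \]
Then $U$ meets $P$, and $U'\subseteq R[U]$. As $T_i$ is tight, $\{w\}\sqsubseteq U$ for some $w\in P$. In particular $w\in U$, so $w'\in U'$. Now (D2) gives $\{w'\}\sqsubseteq R[U]$, and \eqref{eq:hered} gives $\{w'\}\sqsubseteq U'$.

The induction hypothesis thus yields a formula $\psi$ for $P'$ and $(R[T_i])_{i\in I}$, and we take $\Box\psi$.
\end{proof}

\begin{theorem}\label{thm:emil}
Let $\Phi$ be finite and let $\cK\subseteq\KT(\Phi)$.
\begin{enumerate}[(a)]
\item $\cK$ is definable in $\EMIL(\varovee)$ if and only if it has the empty team property and is closed under $k$-bisimulation for some $k\in\mathbb N$ and under detachable subteams.
\item $\cK$ is definable in \EMIL if and only if it has these three properties and is closed under locked pairs.
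\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{prop:known}, \ref{prop:detach} and~\ref{prop:lock}. For sufficiency in (a), apply Lemma~\ref{lem:reduce} to the $\varovee$-disjunction of the formulas $\sigma_T$ with $T\in\cK_k$.

For (b) it suffices to find, for each $S\subseteq C_k$ outside $\cK_k$, a formula $\varphi_S\in\EMIL$ that is false in $S$ and true in all members of $\cK_k$. Lemma~\ref{lem:reduce} then applies to the conjunction of these formulas. As $S\ne\emptyset$, there are three cases.

\emph{Case 1: $|S|\ge3$.} We take $\varphi_S:=\nu_S$.

\emph{Case 2: $|S|\le2$, and $\{a\}\notin\cK_k$ for some $a\in S$.} We take $\varphi_S:=\bigvee_{T\in\cK_k}\sigma_T$, which is true in all members of $\cK_k$. If it were true in $S$, then some $S'\subseteq S$ with $a\in S'$ would be a detachable subteam of a member of $\cK_k$, whence $S'\in\cK_k$. But $S'$ is $\{a\}$ or $S$, a contradiction.

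\emph{Case 3: $S=\{a,b\}$ with $a\neq b$ and $\{a\},\{b\}\in\cK_k$.} The members of $\cK_k$ that are tight over $S$ do not lock $S$, because $S\notin\cK_k$. Let $\theta$ be the formula that Lemma~\ref{lem:unlock} provides for them. Let $\cU$ be the set of all $U\subseteq C_k$ such that no nonempty subset of $S$ is a detachable subteam of $U$, and put
\[ \varphi_S:=\theta\lor\bigvee_{U\in\cU}\sigma_U. \]
No nonempty subset of $S$ satisfies any of these formulas $\sigma_U$, and $S\not\models\theta$. Hence $S\not\models\varphi_S$.

Let $T\in\cK_k$, and note that $T\setminus S\in\cU$. If $S\not\subseteq T$, then $T\cap S\models\theta$, and so $T\models\varphi_S$. If $T$ is tight over $S$, then $T\models\theta$. In the remaining case $S\subseteq T$, and there is $U\subseteq T$ that meets $S$ such that $\{a\}\not\sqsubseteq U$ and $\{b\}\not\sqsubseteq U$.

We can choose this $U$ in $\cU$. If $S\not\subseteq U$, it is in $\cU$ already. If $S\subseteq U$, then $\{a\}\not\sqsubseteq T$ and $\{b\}\not\sqsubseteq T$ by \eqref{eq:hered}. Also $S\not\sqsubseteq T$, because $S\notin\cK_k$. So we may replace $U$ by $T\in\cU$. Now $T=(S\setminus U)\cup U\cup(T\setminus S)$. The first part has at most one element and satisfies $\theta$, and the other two parts belong to $\cU$. Hence $T\models\varphi_S$.
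\end{proof}

Only unconditional atoms $\alpha\perp\beta$ with a single formula on each side were used, so these already give the full expressive power of \EMIL. The following example shows that the two parts of the theorem describe different classes.

\begin{example}
Let $\Phi=\{p,q\}$ and $C_0=\{d_1,d_2,d_3,d_4\}$. Put $a=(\emptyset,\{d_1\})$, $b=(\emptyset,\{d_2\})$ and $c=(\emptyset,\{d_3,d_4\})$, and consider
\[ P=\{a,b\},\qquad T_1=\{a,b,c\},\qquad T_2=\{a,b,d_1,d_2\}. \]
All iterated $R$-images of $\{a\}$ have at most one element, so $\{a\}\sqsubseteq U$ whenever $a\in U$, and the same holds for $b$. Thus $T_1$ and $T_2$ are tight over $P$. Since $|T_1\setminus P|=1$ and $R[T_2]=R[P]$, the family $(T_1,T_2)$ locks $P$.

On the other hand, (D1) fails for $(P,T_2)$ and for $(R[P],R[T_1])$. So $P$ is a detachable subteam of neither $T_1$ nor $T_2$. The formula $\sigma_{T_1}\varovee\sigma_{T_2}$ is therefore true in $\{a\}$, $\{b\}$, $T_1$ and $T_2$, but false in $P$. By Proposition~\ref{prop:lock} it is not equivalent to any formula of \EMIL.
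\end{example}

\section{Two applications}

By \cite{hlsv}, every downwards closed formula of \EMIL is equivalent to a formula of \EMDL. The corresponding statement for propositional atoms is false.

\begin{theorem}
There is a formula of \MIL, in three proposition symbols, which defines a downwards closed class but is not equivalent to any formula of \MDL.
\end{theorem}

\begin{proof}
Let $\Phi=\{p,q,r\}$, write $[s]$ for $(s,\emptyset)\in C_0$, and let $X=\{[\emptyset],[\{p\}],[\{q\}]\}$. Consider the following states of $C$:
\begin{gather*}
x=(\emptyset,X),\qquad u=(\emptyset,X\cup\{[\{p,q\}]\}),\qquad v=(\emptyset,X\cup\{[\{r\}]\}),\\
a=(\emptyset,\{x,u\}),\qquad b=(\emptyset,\{u,v\}).
\end{gather*}
By Example~\ref{ex:nested} we have $x\sim u$, $x\sim v$ and $u\not\sim v$. Taking $A=\{x\}$ and $B=\{u,v\}$ in (C2) shows that $a\sim b$.

The formula $\Box(p\perp q)$ is false in $\{x\}$ and true in $\{x,u\}$. Hence a team $T$ of $C$ satisfies
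\[ \eta:=(\Box(p\perp q)\land\delta_{\{x,u\}})\lor\neg\delta_x \]
if and only if $x\notin T$ or $u\in T$. Let $\psi:=(\eta\land\xi_{\{u,v\}})\lor\delta_u$. This formula is true in $\{x,u\}$ and in $\{u,v\}$. It is false in $\{x,u,v\}$: the team for the left disjunct would contain $x$ and $v$, hence also $u$, contrary to $\xi_{\{u,v\}}$.

Thus the \MIL-formula $\delta_{\{a,b\}}\land\Box\psi$ is true in exactly three teams of $C$, namely $\emptyset$, $\{a\}$ and $\{b\}$. So it is equivalent to $\delta_a\varovee\delta_b$, and its class is downwards closed. Since $a\sim b$, this class is not closed under compatible unions, and Proposition~\ref{prop:mdl} applies.
\end{proof}

We turn to deciding whether extended atoms can be eliminated. A direct search through the teams in $C_k$ takes nonelementary time. The characterisations do better, because violations of the new closure properties can be found in small models. By a \emph{mixed formula} we mean a formula built with $\land,\lor,\Diamond,\Box$ from literals and extended atoms of all three kinds. We need a normal form of a familiar type (compare \cite{sevenster,kmsv}), with a bound on its size.

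\begin{lemma}\label{lem:nf}
From a mixed formula $\varphi$ of length $n$ one can compute in time $2^{2^{O(n)}}$ a set $N$ of pairs $(\alpha,B)$ with the following properties. The formula $\alpha$ and the members of the finite set $B$ are \ML-formulas of modal depth at most $n$. A team $T$ satisfies $\varphi$ if and only if, for some $(\alpha,B)\in N$, all states of $T$ satisfy $\alpha$ and each $\beta\in B$ is true at some state of $T$.
\end{lemma}

\begin{proof}
We construct $N$ by recursion, making sure that every $\beta\in B$ entails $\alpha$. A literal $\ell$ gives the pair $(\ell,\emptyset)$. The truth of an atom with list of arguments $\bar\gamma$ depends only on the set $Y=\{\bar\gamma(w)\mid w\in T\}$. For each $Y$ that makes the atom true we take $(\bigvee B,B)$, where $B$ contains for each $y\in Y$ a formula saying that $\bar\gamma$ has the value $y$. For a compound formula we combine the pairs of its immediate subformulas in all possible ways:
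\begin{align*}
\land:&\ \ \bigl(\alpha\land\alpha',\ \{\beta\land\alpha'\mid\beta\in B\}\cup\{\alpha\land\beta'\mid\beta'\in B'\}\bigr), &
\Diamond:&\ \ \bigl(\Diamond\alpha,\ \{\Diamond\beta\mid\beta\in B\}\bigr),\\
\lor:&\ \ \bigl(\alpha\lor\alpha',\ B\cup B'\bigr), &
\Box:&\ \ \bigl(\Box\alpha,\ \{\Box\alpha\land\Diamond\beta\mid\beta\in B\}\bigr).
\end{align*}
Correctness is clear for $\land$ and $\Box$. For $\lor$, use the subteams of $T$ defined by $\alpha$ and by $\alpha'$. For $\Diamond$, use the set of all states in $R[T]$ that satisfy $\alpha$. A pair is determined by a choice of $Y$ for each occurrence of an atom. So there are $2^{2^{O(n)}}$ pairs, each of length $2^{O(n)}$.
\end{proof}

\begin{theorem}
The following problems are in co-2NEXPTIME: given a mixed formula $\varphi$, is it equivalent to a formula of \MDL, and is it equivalent to a formula of \MINC? Here $\Phi$ is the set of proposition symbols of $\varphi$.
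\end{theorem}

\begin{proof}
By Proposition~\ref{prop:known} and Theorems~\ref{thm:mdl} and~\ref{thm:minc}, the answer is negative if and only if one of the two remaining closure properties in the respective theorem fails for $\|\varphi\|$. A failure is witnessed by two teams $S,T$ of a model $K$ and the truth values of $\varphi$ in $S$, $T$ and $S\cup T$. We show that $K$ can be chosen of size $2^{2^{O(n)}}$, where $n$ is the length of $\varphi$.

Take $N$ from Lemma~\ref{lem:nf}. Let $\Gamma$ be the set of all subformulas of the formulas $\neg\alpha$ and $\beta$, for $(\alpha,B)\in N$ and $\beta\in B$. Form a set $L_0$ by selecting, for each of the teams $S,T$ and each $\gamma\in\Gamma$, a state of the team that satisfies $\gamma$, if there is one. Form $L_{j+1}$ by selecting, for each $w\in L_j$ and $\gamma\in\Gamma$, a successor of $w$ that satisfies $\gamma$ and one that falsifies $\gamma$, whenever these exist. Let $K'$ have the states $(w,j)$ with $w\in L_j$ and $j\le n$. The state $(w,j)$ has the valuation of $w$, and its successors are the states $(v,j+1)$ of $K'$ with $wRv$. Since $|L_j|\le(2|\Gamma|)^{j+1}$, the model $K'$ has $2^{2^{O(n)}}$ states.

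By induction on $\gamma\in\Gamma$, the states $w$ and $(w,j)$ agree on $\gamma$ if $\md(\gamma)\le n-j$. For $U\in\{S,T,S\cup T\}$ let $U'=(U\cap L_0)\times\{0\}$. A formula of $\Gamma$ is true somewhere in $U$ if and only if it is true somewhere in $U'$. So $U$ and $U'$ agree on $\varphi$ by Lemma~\ref{lem:nf}. The map $U\mapsto U'$ preserves inclusions and unions.

The relation consisting of the pairs $((w,j),(v,j))$ with $w\sim v$ satisfies (C1) and (C2) in $K'$: intersect the sets $A$ and $B$ with $L_{j+1}$ if $j<n$, and take them empty if $j=n$. Likewise, the pairs $((w,j),(v,j))$ with $w\preceq v$ satisfy (I1) and (I2). Hence compatible teams stay compatible and self-contained subteams stay self-contained. Thus $S'$ and $T'$ witness the same failure as $S$ and $T$.

A nondeterministic machine can guess $K'$, the teams, the relevant relation and the sets required by (C2). Using $N$, it can verify the failure in time $2^{2^{O(n)}}$.
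\end{proof}

\section{Concluding remarks}

Together with \cite{hlsv,hs}, our results determine the expressive power of five of the six standard logics over a finite set of proposition symbols. Each logic in the table defines exactly the classes that have the empty team property, are closed under $k$-bisimulation for some $k$, and are closed under the operations listed.

\begin{center}
\begin{tabular}{lll}
\hline
\EMDL & subteams & \cite{hlsv}\\
\MDL & subteams, compatible unions & Theorem~\ref{thm:mdl}\\
\EMINC & unions & \cite{hs}\\
\MINC & unions, self-contained subteams & Theorem~\ref{thm:minc}\\
\EMIL & detachable subteams, locked pairs & Theorem~\ref{thm:emil}\\
\hline
\end{tabular}
\end{center}

By \cite[Theorem~3.4]{kmsv}, a class is closed under $k$-bisimulation for some $k$ if and only if it is first-order definable, with a predicate for the team, and invariant under full team bisimulation. So each row can also be read as a theorem in the style of van Benthem.

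We have not determined the exact complexity of the two definability problems. The main question left open is the expressive power of \MIL. The first application shows where the difficulty lies: once one state can demand another, compatible states can be made to exclude each other. Is there a description by closure properties of \MIL, or of the logic that has both propositional dependence atoms and propositional inclusion atoms?

\begin{thebibliography}{99}

\bibitem{ahy} A.~Anttila, M.~Häggblom and F.~Yang (2023): \emph{Axiomatizing modal inclusion logic and its variants}. arXiv:2312.02285.

\bibitem{banach} S.~Banach (1924): \emph{Un théorème sur les transformations biunivoques}. Fundamenta Mathematicae 6, pp.~236--239.

\bibitem{emdl} J.~Ebbing, L.~Hella, A.~Meier, J.-S.~Müller, J.~Virtema and H.~Vollmer (2013): \emph{Extended modal dependence logic}. In: WoLLIC 2013, LNCS 8071, Springer, pp.~126--137.

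\bibitem{galliani} P.~Galliani (2012): \emph{Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information}. Annals of Pure and Applied Logic 163(1), pp.~68--84.

\bibitem{otto} V.~Goranko and M.~Otto (2007): \emph{Model theory of modal logic}. In: Handbook of Modal Logic, Elsevier, pp.~249--329.

\bibitem{gv} E.~Grädel and J.~Väänänen (2013): \emph{Dependence and independence}. Studia Logica 101(2), pp.~399--410.

\bibitem{hkmv} L.~Hella, A.~Kuusisto, A.~Meier and H.~Vollmer (2015): \emph{Satisfiability of modal inclusion logic: lax and strict semantics}. arXiv:1504.06409.

\bibitem{hlsv} L.~Hella, K.~Luosto, K.~Sano and J.~Virtema (2014): \emph{The expressive power of modal dependence logic}. In: Advances in Modal Logic 10. arXiv:1406.6266.

\bibitem{hs} L.~Hella and J.~Stumpf (2015): \emph{The expressive power of modal logic with inclusion atoms}. In: GandALF 2015. arXiv:1509.07204.

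\bibitem{hodges} W.~Hodges (1997): \emph{Compositional semantics for a language of imperfect information}. Logic Journal of the IGPL 5(4), pp.~539--563.

\bibitem{mil} J.~Kontinen, J.-S.~Müller, H.~Schnoor and H.~Vollmer (2014): \emph{Modal independence logic}. In: Advances in Modal Logic 10. arXiv:1404.0144.

\bibitem{kmsv} J.~Kontinen, J.-S.~Müller, H.~Schnoor and H.~Vollmer (2015): \emph{A van Benthem theorem for modal team semantics}. In: CSL 2015, LIPIcs 41, pp.~277--291. Numbering as in arXiv:1410.6648.

\bibitem{sv} K.~Sano and J.~Virtema (2015): \emph{Characterising modal definability of team-based logics via the universal modality}. arXiv:1502.07884.

\bibitem{sevenster} M.~Sevenster (2009): \emph{Model-theoretic and computational properties of modal dependence logic}. Journal of Logic and Computation 19(6), pp.~1157--1173.

\bibitem{tarski} A.~Tarski (1955): \emph{A lattice-theoretical fixpoint theorem and its applications}. Pacific Journal of Mathematics 5(2), pp.~285--309.

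\bibitem{vaananen} J.~Väänänen (2008): \emph{Modal dependence logic}. In: New Perspectives on Games and Interaction, Amsterdam University Press, pp.~237--254.

\bibitem{yv} F.~Yang and J.~Väänänen (2017): \emph{Propositional team logics}. Annals of Pure and Applied Logic 168(7), pp.~1406--1441.

\end{thebibliography}

\end{document}
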